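# A complexity dichotomy for energy collection with limited rotations under variable weather

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parabolic trough collector follows the Sun by discrete rotations, each of which wears its joints. The Maximal Energy Collection (MEC)-Problem asks for the largest energy obtainable with $m$ movements, when the ray incidence is a function $f$ with $n$ steps and the weather is constant. We study how far its algorithms can be extended when the incidence is multiplied by a weather function, also a step function known in advance.

Fix the heights of the steps of $f$, and let their lengths, the weather and $m$ be given in binary. We prove that the problem is NP-hard for every non-unimodal sequence of heights, even if the weather takes only two values, arbitrarily close to each other. With constant weather, the same functions can be handled in polynomial time. The boundary is exact, since we give a polynomial algorithm for unimodal $f$ under any such weather. With two peaks and an unbounded number of steps, the problem is NP-hard even for $m\le n$. Finally, for integer edges and angular range $\omega^*$, we solve it in $O(nm\omega^*)$ time. Under the moderate-dimension Orthogonal Vectors hypothesis, time $O((n\omega^*)^{1-\varepsilon})$ is impossible already for $m=3$.

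## 1. Introduction

In a Concentrated Solar Power plant with parabolic troughs, each Solar Collector Assembly (SCA) rests for a while, rotates, and rests again. Rotations stress the connections that carry the heat transfer fluid, so operators want few of them. Díaz-Báñez et al. (2024) formalized this trade-off as the MEC-Problem. The number of rays reaching the receiver is a step function $f$ of the angle between the Sun and the SCA. A perfect collector has a unimodal $f$, while defects create additional peaks. They solve the unimodal case in $O(n)$ time, and the general case in $O(n^2m\omega^*)$ time when the steps have integer length.

Their paper closes with two open problems: allowing steps of any length, and allowing the weather to change during the day. We show that, unless P = NP, no polynomial algorithm achieves both extensions, and we identify exactly the shapes of $f$ for which one does.

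In our model the weather scales the incoming irradiance but does not change the shape of $f$. This restriction strengthens the lower bounds. The algorithms are claimed for this model only.

### 1.1. Contributions

Our results are the following.

- **A dichotomy.** For every fixed non-unimodal sequence of heights, the problem is NP-hard, even if the weather takes only the values $1$ and $\gamma$, for any fixed rational $0\le\gamma<1$ (Theorem 8). For example, heights $(1,0,1)$ and clouds that remove one percent of the light suffice. For unimodal $f$, the problem is polynomial with any number of steps and any weather (Theorem 5).

- **Hardness with few movements.** Theorem 8 uses exponentially many movements, which is unavoidable for fixed $n$ unless P = NP (Remark 2). When $n$ may grow, two peaks already make the problem NP-hard with $m\le n$ (Theorem 10).

- **A tight pseudo-polynomial bound for three movements.** Both hardness results are weak, since instances with integer edges can be solved in $O(nm\omega^*)$ time (Theorem 6). For $m=3$, improving $n\omega^*$ by a polynomial factor would refute the moderate-dimension Orthogonal Vectors hypothesis (Theorem 11).

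### 1.2. Overview

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the two algorithms against which the lower bounds are measured. Section 5 contains the NP-hardness proofs, and Section 6 the conditional lower bound. Section 7 lists open questions.

## 2. Related work

Díaz-Báñez et al. (2024) prove NP-hardness for a variant of the MEC-Problem in which tracking intervals must start and end at edges of $f$. Their reduction uses one peak per knapsack item. They conjecture that the unrestricted problem is also hard under constant weather. We do not address that conjecture: Theorem 8 concerns functions for which constant weather is easy.

The closest work is by Díaz-Báñez et al. (2025), who handle an arbitrary irradiance surface by discretizing it into a grid. Their running time is $O(m)$ times the size of the grid, which in our notation is $O(m(\omega^*)^2)$. Theorem 6 replaces one factor $\omega^*$ by $n$ in our model. Section 5 shows that a polynomial dependence on $\log\omega^*$ is impossible unless P = NP.

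The unimodal case is a gradual covering problem on a line. For explicitly listed clients, such problems are solved by dynamic programming (Hassin and Tamir, 1991; van Hoesel and Wagelmans, 2007). Capacitated versions with a continuum of demand are NP-hard (Sherali and Nordai, 1988). Here the demand is continuous and the number of facilities is written in binary. We combine cumulative counting variables, familiar from Bartholdi et al. (1980), with discrete convex analysis (Murota, 2003) and the equal-spacing argument of Díaz-Báñez et al. (2024).

Section 6 uses the moderate-dimension Orthogonal Vectors hypothesis (Gao et al., 2017; Abboud et al., 2018). We do not assume the Exponential Time Hypothesis or its strong form, whose refutation has been reported (OpenAI, 2026). The idea of letting an optimal window select a pair of vector gadgets comes from the lower bound for local alignment of Abboud et al. (2014).

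## 3. Problem formulation

The *incidence function* $f$ has edges $0=\theta_0<\dots<\theta_n=\omega^*$ and height $\alpha_i\ge0$ on $[\theta_{i-1},\theta_i)$. The *weather* $w$ is a non-negative step function with $p$ steps on $[0,\omega^*)$. Both are zero elsewhere. We refer to the angle $y$ of the Sun as time, and write $W(y)=\int_{-\infty}^y w$. All data are rational and encoded in binary. The measure of a set $S\subseteq\mathbb R$ is $|S|$, and its indicator function is $\mathbf 1_S$.

A *schedule* consists of times $0=y_0\le y_1\le\dots\le y_m=\omega^*$ and *positions* $x_1,\dots,x_m\in\mathbb R$. During the *window* $[y_{i-1},y_i)$ the SCA rests at $x_i$. The *gain* of the schedule is

$$I=\sum_{i=1}^m\int_{y_{i-1}}^{y_i}w(y)\,f(y-x_i)\,dy. \tag{1}$$

**Problem 1.** *(MEC with weather, or WMEC-Problem): Given $f$, $w$ and $m$, find the maximum gain of a schedule.*

For $w\equiv1$ this is the MEC-Problem, which asks for at most $m$ subintervals of $[0,\omega^*]$, of total length at most $\omega^*$, with maximum total area under $f$. Indeed, a schedule gives the intervals $[y_{i-1}-x_i,\,y_i-x_i]\cap[0,\omega^*]$. Conversely, intervals can be traversed one after another, and prolonging the last window loses nothing.

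**Definition 1.** *A profile is a finite sequence $\pi=(\pi_1,\dots,\pi_k)$ of non-negative rationals. The function $f$ has profile $\pi$ if its heights are $\pi_1,\dots,\pi_k,0$. A sequence is unimodal if there are no $i<j<l$ with $\pi_j<\min\{\pi_i,\pi_l\}$, and $f$ is unimodal if its sequence of heights is.*

**Lemma 1.** *In some optimal schedule, every $x_i$ and $y_i$ has the form $\tau+\sum_{a=1}^n k_a\theta_a$, where $\tau$ is an edge of $w$ and the $k_a$ are integers with $\sum_a|k_a|\le2m$. In particular, if all edges are integers, some optimal schedule is integral.*

*Proof.* We may assume $|x_i|\le\omega^*$, since other positions gain nothing. Cut the polytope of schedules by the hyperplanes $y_i=y_j$, $y_i=\tau$, $y_j=x_i+\theta_a$ and $x_i+\theta_a=\tau$. These include its facets.

On each cell, the intersection of a window, a step of $w$ and a translated step of $f$ has affine length. Hence the gain is affine on each cell, and it is maximized at a vertex. At a vertex, each variable is linked to an edge of $w$ by a chain of at most $2m$ of these equations. Otherwise, its connected component could be translated in both directions. ∎

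Two easy cases put the lower bounds in context.

**Remark 1.** *For constant weather and fixed $n$, the problem is polynomial.* By Theorem 7 of Díaz-Báñez et al. (2024), in some optimal solution all intervals but one start and end at edges. Guess the steps containing the ends of the exceptional interval. What remains is a mixed integer linear program with $O(n^2)$ integer variables, the multiplicities of the other intervals. It is solvable in polynomial time for fixed $n$ (Lenstra, 1983).

**Remark 2.** *For any weather, fixed $n$ and $m$ in unary, the problem is polynomial.* Lemma 1 leaves at most $(p+1)(4m+1)^n$ candidates for each time and position, and a dynamic program chooses the windows from left to right.

## 4. Maximal energy collection under variable weather

### 4.1. Unimodal

Scale the angles so that all edges are integers. Translating $f$ does not change the optimum, so assume that a highest step starts at $0$. The level sets of $f$ give a decomposition into at most $n$ *layers*,

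$$f=\sum_r h_r\mathbf 1_{[a_r,b_r)},\qquad h_r>0,\quad a_r\le0<b_r,\quad d_r:=b_r-a_r .$$

For positions $x_1\le\dots\le x_m$, let

$$\Phi(x)=\int w(y)\max_i f(y-x_i)\,dy .$$

No schedule with these positions, in any order, gains more than $\Phi(x)$. Replacing a position outside $[0,\omega^*]$ by the nearest endpoint does not decrease $\Phi$.

For positions in $[0,\omega^*]$, the value $\Phi(x)$ is attained by a schedule. Before $x_1$ the maximum is attained by $x_1$, and after $x_m$ by $x_m$. Between $x_i$ and $x_{i+1}$ it is attained by one of these two. There, $f(y-x_i)-f(y-x_{i+1})$ is non-increasing, so we place $y_i$ where its sign changes. By Lemma 1, it remains to maximize $\Phi$ over integer positions in $[0,\omega^*]$.

Let $-1=q_0<q_1<\dots<q_s=\omega^*$ consist of $-1$, $\omega^*$ and all numbers $\tau-a_r$ and $\tau-b_r$ in $[0,\omega^*]$, where $\tau$ is an edge of $w$. Then $s=O(np)$. On each *cell* $C_l=[q_{l-1}+1,q_l]$, the functions $W(x+a_r)$ and $W(x+b_r)$ are affine.

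For $z\in\mathbb Z^{s-1}$, let $\Psi(z)$ be the maximum of $\Phi$ over integer positions in $[0,\omega^*]$ of which exactly $z_l$ are at most $q_l$, for every $l$. Put $z_0=0$ and $z_s=m$. If $z_0,\dots,z_s$ is not non-decreasing, then $\Psi(z)=-\infty$.

**Lemma 2.** *For all $z,z'$, with rounding taken by coordinates,*

$$\Psi\big(\lceil\tfrac{z+z'}2\rceil\big)+\Psi\big(\lfloor\tfrac{z+z'}2\rfloor\big)\ge\Psi(z)+\Psi(z'). \tag{2}$$

*Proof.* Describe integer positions by their counting function $\nu(t)=\#\{i:x_i\le t\}$. These are exactly the non-decreasing functions $\mathbb Z\to\mathbb Z$ equal to $0$ for $t<0$ and to $m$ for $t\ge\omega^*$. The interval $[y,y+1)$ is covered by layer $r$ exactly when some $x_i$ lies in $(y-b_r,\,y-a_r]$. As the layers are nested,

$$\Phi=\sum_r\sum_{y\in\mathbb Z}h_r\,w(y)\min\{1,\ \nu(y-a_r)-\nu(y-b_r)\}. \tag{3}$$

Assume that the right side of (2) is finite, and let $\nu,\nu'$ attain $\Psi(z),\Psi(z')$. Then $\nu^+=\lceil(\nu+\nu')/2\rceil$ and $\nu^-=\lfloor(\nu+\nu')/2\rfloor$ are counting functions, feasible for the two terms on the left.

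Let $\Delta,\Delta',\Delta^+,\Delta^-$ be the increments of these four functions between two given integers. They are non-negative integers and $\Delta^++\Delta^-=\Delta+\Delta'$. Moreover $|\Delta^+-\Delta^-|\le1$, because $\nu^+-\nu^-$ takes values in $\{0,1\}$. Therefore

$$\min\{1,\Delta^+\}+\min\{1,\Delta^-\}=\min\{2,\Delta+\Delta'\}\ge\min\{1,\Delta\}+\min\{1,\Delta'\}.$$

Summing over the terms of (3) proves (2). ∎

**Lemma 3.** *Every finite value $\Psi(z)$ is the optimum of a linear program of polynomial size.*

*Proof.* Cell $C_l$ contains $k_l=z_l-z_{l-1}$ positions. If $k_l\ge1$, let $u_l\le v_l$ be the first and the last of them, with $u_l=v_l$ when $k_l=1$. Adding the positions from left to right gives $\Phi=\sum_r h_r\sum_i\mu_{r,i}$, where

$$\mu_{r,i}=W(x_i+b_r)-\max\{W(x_i+a_r),\,W(x_{i-1}+b_r)\},$$

and the last argument is omitted for $i=1$.

Suppose that $x_i$ is the first position in $C_l$. Then $x_i=u_l$ and, if $i>1$, $x_{i-1}=v_{l'}$, where $C_{l'}$ is the previous non-empty cell. So $\mu_{r,i}$ is a minimum of at most two affine functions of $u_l$ and $v_{l'}$. The sign of $u_l-v_{l'}-d_r$ determines which one attains it.

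For every other position in $C_l$, the term $\mu_{r,i}$ is the integral of $w$ over a subinterval of $C_l+b_r$ of length $\min\{d_r,\,x_i-x_{i-1}\}$. Inside $C_l+b_r$ the weather has a constant value $w_{l,r}$. Hence these $k_l-1$ terms add up to at most

$$w_{l,r}\min\{(k_l-1)d_r,\ v_l-u_l\}.$$

Equality holds for all $r$ simultaneously if the gaps $x_i-x_{i-1}$ are equal. Since $d_r$ is an integer, it also holds if the gaps are integers differing by at most one.

Thus $\Psi(z)$ is the maximum of an explicit concave piecewise linear function of the $u_l,v_l$, over the integer points of the polytope given by $q_{l-1}+1\le u_l\le v_l\le q_l$ and by $u_l=v_l$ when $k_l=1$. This function is affine on the regions cut out by $v_l-u_l=(k_l-1)d_r$ and $u_l-v_{l'}=d_r$. Each bounding hyperplane fixes a variable, or a difference of two variables, to an integer. So all vertices of these regions are integral, and the integrality requirement can be dropped. ∎

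Functions satisfying (2) are called $L^\natural$-concave. We use the following known result.

**Theorem 4** (Murota, 2003, Theorem 7.7 and Section 10.3). *Let $\Psi:\mathbb Z^d\to\mathbb Q\cup\{-\infty\}$ satisfy (2) and be finite only within $\{0,\dots,m\}^d$. Given an evaluation oracle and a point where $\Psi$ is finite, a maximizer can be found in time polynomial in $d$, $\log m$ and the bit length of the values of $\Psi$.*

**Theorem 5.** *If $f$ is unimodal, the WMEC-Problem is solvable in time polynomial in the binary length of the input. Optimal positions can be output as $O(np)$ arithmetic progressions.*

*Proof.* Apply Theorem 4 starting from $z=0$, with Lemmas 2 and 3. Solve the linear program at the maximizer, and space the $k_l$ positions equally between $u_l$ and $v_l$. ∎

### 4.2. General case

**Theorem 6.** *If all edges are integers, the WMEC-Problem is solvable with $O(nm\omega^*)$ arithmetic operations.*

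*Proof.* By Lemma 1 we consider only integer times and positions. Trim each window so that $y-x_i$ stays in $[0,\omega^*]$, and allow idle time between windows. This does not change the optimum.

Let $E_j(t)$ be the best gain in $[0,t]$ with $j$ windows, which may be empty. Let $U_{j,i}(t)$ be the best gain when, in addition, window $j$ ends at time $t$ with $t-x_j=\theta_i$. Then $E_0=0$, $E_j(0)=0$ and $U_{j,0}=E_{j-1}$. Put $l_i=\theta_i-\theta_{i-1}$ and, for an array $V$, define

$$(R_iV)(t)=\alpha_iW(t)+\max_{\max\{0,\,t-l_i\}\le t'\le t}\big(V(t')-\alpha_iW(t')\big).$$

The recurrences are

$$U_{j,i}(t)=\max\Big\{U_{j,i-1}(t-l_i)+\alpha_i\big(W(t)-W(t-l_i)\big),\ (R_iE_{j-1})(t)\Big\},$$

$$E_j(t)=\max\Big\{E_j(t-1),\ \max_{1\le i\le n}(R_iU_{j,i-1})(t)\Big\},$$

where the first argument for $U_{j,i}$ is omitted if $t<l_i$.

The first recurrence distinguishes whether the last window crosses all of step $i$ or starts inside it. The second distinguishes whether the last time unit is idle or spent in some step $i$. A window lying entirely inside step $i$ can be repositioned to start at angle $\theta_{i-1}$ with the same gain, so it is covered too.

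Each array $R_iV$ is a sliding-window maximum, computed in $O(\omega^*)$ operations with a monotone queue. There are $O(nm)$ such arrays, and the answer is $E_m(\omega^*)$. ∎

## 5. On the NP-hardness of the WMEC-Problem

Both reductions start from Subset Sum, which is NP-complete (Karp, 1972). We are given positive integers $s_1,\dots,s_N$ with sum $\sigma$, and a target $1\le K\le\sigma$. The question is whether $s(O):=\sum_{j\in O}s_j$ equals $K$ for some set $O$.

### 5.1. Fixed profiles

With two distant peaks, one long window can use both. That window then occupies all the time between the peaks, which is no longer available for other movements. We arrange the weather so that freeing this time in gadget $j$ has a small cost, and both the cost and the number of movements accommodated are proportional to $s_j$.

Let

$$\epsilon=\frac1{2\sigma},\qquad c_j=4Ns_j+1,\qquad G=2\sum_{j=1}^N(c_j+1),\qquad m=4NK+2N .$$

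Put $o_1=0$, $o_{j+1}=o_j+G+c_j+1$ and $\omega^*=o_{N+1}=NG+G/2$. *Gadget* $j$ is the period $[o_j,o_{j+1})$. The *sunny set* $S$ is the union over $j$ of

$$X_j=o_j+[0,c_j+1),\qquad Y_j=o_j+G+[0,2),\qquad Z_j=o_j+G+[c_j+\epsilon s_j,\ c_j+1).$$

Let $f_0=\mathbf 1_{[0,1)}+\mathbf 1_{[G,G+1)}$. Given a schedule, a time $y$ in window $i$ is *lit* if $f_0(y-x_i)=1$. Let $\Lambda$ be the set of lit times, and put $g=|\Lambda\cap S|$ and $g^*=m+N-\epsilon K$.

**Lemma 7.**

*(a) Every schedule has $|\Lambda|\le m+N$.*

*(b) If the Subset Sum instance has no solution, every schedule has $g\le g^*-\epsilon$.*

*(c) If it has a solution, some schedule has $|\Lambda|=m+N$ and $g=g^*$. In this schedule, every window has length between $1$ and $G+1$, and satisfies $x_i=y_{i-1}$ and $[x_i,x_i+1)\subseteq S$.*

*Proof.* (a) A window has at most two units of lit time. If it has more than one, its length exceeds $G-1$. Since $G/2\ge N+1$, we have $(N+1)(G-1)\ge\omega^*$, so there are at most $N$ such windows.

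(b) For a window $J$ with position $x$, define

$$D_J=\{y\in[x,x+1):\ y\in J\cap S\text{ and }y+G\in J\cap S\}.$$

The contribution of $J$ to $g$ is at most $1+|D_J|$.

The translate by $G$ of $Y_j\cup Z_j$ lies in $o_{j+1}+[G/2,G)$, which misses $S$. Hence the times $y$ with $y,y+G\in S$ form the intervals

$$P_j=o_j+[0,2),\qquad Q_j=o_j+[c_j+\epsilon s_j,\ c_j+1).$$

These are more than one unit apart, so $D_J$ meets at most one of them. If $D_J$ meets $P_j\cup Q_j$, then $J$ contains $o_j+G/2$. For each $j$ there is therefore at most one such window.

Call $j$ *blocked* if some $D_J$ meets $P_j$, and let $O$ be the set of unblocked indices. Since $|D_J|\le1$ and $|Q_j|=1-\epsilon s_j$,

$$g\le m+N-\epsilon\,s(O). \tag{4}$$

If $J$ blocks $j$, then $J\supseteq[o_j+2,\,o_j+G]$ and $o_j-1<x<o_j+2$. So no time of $X_j$ after $o_j+3$ is lit, and gadget $j$ contributes at most $3+2+1=6$ to $g$. An unblocked gadget contributes at most $c_j+4\le4Ns_j+6$. Thus

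$$g\le4N\,s(O)+6N. \tag{5}$$

If $s(O)\ge K+1$, then (4) gives the claim. If $s(O)\le K-1$, then (5) gives $g\le m$, and $m\le g^*-\epsilon$ because $\epsilon(K+1)\le1\le N$.

(c) Let $s(O)=K$. For $j\in O$, split gadget $j$ into $c_j$ unit windows followed by one of length $G+1$. For $j\notin O$, split it into a window of length $G+1$ followed by one of length $c_j$. This uses $4NK+2N=m$ windows.

Take the left end of each window as its position. Every window then starts with a sunny lit unit, and each of the $N$ long windows ends with a second lit unit. This second unit lies in $Y_j$ if $j\notin O$. It meets $S$ exactly in $Z_j$ if $j\in O$. Hence $|\Lambda|=m+N$ and $g=g^*$. ∎

**Theorem 8.** *Fix a non-unimodal profile $\pi$ and a rational $\gamma\in[0,1)$. With lengths and $m$ in binary, the WMEC-Problem is NP-hard for functions $f$ with profile $\pi$ and weather with values in $\{\gamma,1\}$.*

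*Proof.* Choose entries $\alpha,\delta,\beta$ appearing in this order in $\pi$, with $\delta<\min\{\alpha,\beta\}$. Suppose first that $\alpha\ge\beta$. Let $w=1$ on $S$ and $w=\gamma$ on the rest of $[0,\omega^*)$. The function

$$f_1=\delta\,\mathbf 1_{[0,G+1)}+(\alpha-\beta)\mathbf 1_{[0,1)}+(\beta-\delta)f_0$$

has profile $(\alpha,\delta,\beta)$. Since (1) is linear in $f$, the gain of any schedule for $f_1$ is at most

$$\delta\,W(\omega^*)+(\alpha-\beta)m+(\beta-\delta)\big(\gamma|\Lambda|+(1-\gamma)g\big).$$

Let $I^*$ be the value of this expression at $|\Lambda|=m+N$ and $g=g^*$. If Subset Sum has a solution, the schedule of Lemma 7(c) gains exactly $I^*$. Otherwise, by parts (a) and (b), every schedule gains at most $I^*-\eta$, where $\eta=(\beta-\delta)(1-\gamma)\epsilon>0$.

Now insert the remaining entries of $\pi$, in order. To do so, overwrite $f_1$ on short intervals at the start of its three steps and at the end of the third, of total length at most $\eta/(3m\max\pi)<1$. The resulting $f$ has profile $\pi$, and the gain of every schedule changes by at most $\eta/3$. So the optimum is at least $I^*-\eta/2$ exactly when Subset Sum has a solution. The weather has $O(N)$ steps, and all numbers have polynomial bit length.

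If $\alpha<\beta$, apply the construction to the reversed profile. Then replace $f(\theta)$ by $f(G+1-\theta)$ and $w(y)$ by $w(\omega^*-y)$. The map $y\mapsto\omega^*-y$, $x\mapsto\omega^*-G-1-x$ is a bijection of schedules that preserves gains. ∎

**Corollary 9.** *Assume P $\ne$ NP. The WMEC-Problem restricted to a fixed profile $\pi$ is polynomial if and only if $\pi$ is unimodal.*

**Remark 3.** The schedules produced in Theorems 5 and 8 have non-decreasing positions. Hence Corollary 9 also holds for collectors that can only rotate forward.

### 5.2. Two peaks and few movements

The next reduction encodes the numbers in the positions of the SCA rather than in the number of movements.

**Theorem 10.** *With lengths and heights in binary, the WMEC-Problem is NP-hard even if $f$ has exactly two local maxima, $w$ has values in $\{0,1\}$, and $m\le n$.*

*Proof.* **Construction.** Put $m=N$, $h=4K$, $P=2K\sigma$ and $D=10P$. Let $w=\mathbf 1_S$, where $S$ is now the union of the *zones* $Z_r$ and the *flashes* $F_j$,

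$$Z_r=r^2D+[0,K)\quad(1\le r\le N+1),\qquad F_j=j(j+1)D+[0,2Ks_j)\quad(1\le j\le N).$$

These pieces are at least $9P$ apart, and the flashes have total length $P$. With $H=((N+1)h+2)|S|$ and $s_0=0$, define two unimodal shapes

$$A=H\,\mathbf 1_{[-P,P)}+h\sum_{r=1}^{N+1}\mathbf 1_{[-rD,\,rD)},\qquad B=(H-1)\mathbf 1_{[-P,P)}+h\sum_{r=1}^{N+1}\mathbf 1_{[-rD,\,rD+s_{r-1})}.$$

We call $[-P,P)$ the *top* of a shape and its $r$-th summand *layer* $r$. Finally, put $M=(N+2)^2D$, $\omega^*=5M$ and

$$f(\theta)=A(\theta-M)+B(\theta-4M).$$

This function has two local maxima, and its number of steps is $O(N)$ and at least $m$.

The two supports are more than $M$ apart and $S\subseteq[0,M)$. So on $S$, each translate of $f$ agrees with a translate of $A$ or of $B$, which we call a *copy*. The gain of a schedule is at most the integral over $S$ of the upper envelope of its $N$ copies. Define

$$I_0=\big(H+(N+1)h\big)P+hK\sum_{r=1}^{N+1}(N+2-r),\qquad I^*=I_0-2K^2 .$$

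We show that gain at least $I^*$ is possible exactly when Subset Sum has a solution.

**Every flash must meet a top.** Each top meets at most one piece of $S$. Hence the number of zones met by tops is at most the number of flashes missed. Zones have length $K$ and flashes have length at least $2K$. So if some flash is missed, the gain is at most

$$H(P-K)+(N+1)h|S|\le HP-2|S|<I^*,$$

where we used $|S|\ge P\ge2K^2$.

**Upper bound.** We may now number the copies so that the top of copy $j$ meets $F_j$. Its centre is $j(j+1)D+z_j$ with $|z_j|\le2P$. Let $O$ be the set of copies of $B$, and put $s'_j=s_j$ for $j\in O$ and $s'_j=0$ otherwise. On $F_j$ the envelope is at most $H+(N+1)h$, and one less if $j\in O$. Relative to $I_0$, the flashes therefore lose at least $2K\,s(O)$.

Consider a time $y=r^2D+\zeta$ with $0\le\zeta<K$. It lies in no top. We have $|j(j+1)-r^2|\ge r$, with equality only for $j\in\{r-1,r\}$, and $|z_j|+K+\sigma<D$. So $y$ lies in no layer of index below $r$. It lies in layer $r$ of some copy exactly when

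$$\big(r\le N\text{ and }z_r\le\zeta\big)\quad\text{or}\quad\big(r\ge2\text{ and }\zeta<z_{r-1}+s'_{r-1}\big). \tag{6}$$

The envelope at $y$ is thus at most $h(N+2-r)$, and at most $h(N+1-r)$ if (6) fails.

Suppose that $\zeta$ satisfies (6) for every $r$. The case $r=1$ gives $z_1\le\zeta$. Let $j\le N$ be the largest index with $z_j\le\zeta$. The case $r=j+1$ gives $\zeta\in[z_j,z_j+s'_j)$. So these values of $\zeta$ have measure at most $s(O)$, and the zones lose at least $h\max\{0,K-s(O)\}$. Altogether the gain is at most

$$I_0-2K\,s(O)-4K\max\{0,K-s(O)\}=I^*-2K\,|s(O)-K| .$$

Gain at least $I^*$ therefore implies $s(O)=K$.

**Attainment.** Let $s(O)=K$, and put $z_j=\sum_{i<j}s'_i$, so that $z_1=0$ and $z_{N+1}=K$. Take $y_{j-1}=j^2D+z_j$ for $2\le j\le N$. In window $j$, use the copy centred at $j(j+1)D+z_j$, of shape $B$ if $j\in O$ and of shape $A$ otherwise.

Flash $F_j$ lies in window $j$, inside the top and all layers of that copy. A time $r^2D+\zeta$ of $Z_r$ lies in window $r$ if $\zeta\ge z_r$, and in window $r-1$ otherwise. In both cases it lies in layers $r,\dots,N+1$ of the corresponding copy. The gain is $I_0-2K\,s(O)=I^*$. ∎

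## 6. On the optimality of the dynamic program

The Orthogonal Vectors (OV) problem asks, given sets $U,V\subseteq\{0,1\}^d$ of size $q$, whether $\langle u,v\rangle=0$ for some $u\in U$ and $v\in V$. The *moderate-dimension OV hypothesis* states that for no $\varepsilon>0$ can this be decided in time $O(q^{2-\varepsilon}\,\mathrm{poly}(d))$.

**Theorem 11.** *Let $0<\varepsilon\le\kappa\le1$. Consider instances with $m=3$, integer edges, weather in $\{0,1\}$, heights in $\{0,1,2,3\}$ and $n\le(\omega^*)^\kappa$. If they can be solved in time $O((\omega^*)^{1+\kappa-\varepsilon})$, then OV can be solved in time $O(q^{2-\varepsilon}\,\mathrm{poly}(d))$.*

*Proof.* Put $b=d+2$. If $q^\kappa<2b$, exhaustive search takes $\mathrm{poly}(d)$ time. Otherwise, split $V$ into $O(bq^{1-\kappa})$ non-empty groups of size at most $q^\kappa/(2b)$. We build one instance for each group $V'$.

Write step functions as words, with one symbol per unit interval. Let $L=8bq$ and $\omega^*=2L+2bq+b$, and define

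$$w=1^L\ \prod_{u\in U}\big(0^b\ 1\,u_1\cdots u_d\,1\big)\ 0^b\ 1^L,$$

$$f=2^{\,\omega^*-L}\ \prod_{v\in V'}\big(0^{b+1}\ 3\,(2-v_1)\cdots(2-v_d)\,3\big)\ 0\cdots0,$$

where $f$ is padded to length $\omega^*$. We call the initial run of $f$ the *plateau*, the runs $0^{b+1}$ *separators*, and the words $3\cdots3$ *blocks*. We have $n\le2b|V'|\le q^\kappa\le(\omega^*)^\kappa$.

By Lemma 1 it suffices to consider integral schedules. The *surplus* of a window with position $x$ is the sum of $w(y)(f(y-x)-2)$ over its unit intervals. The gain equals $2W(\omega^*)$ plus the total surplus. We claim that total surplus at least $2$ is possible exactly when $U\times V'$ contains an orthogonal pair.

If $\langle u,v\rangle=0$, let the middle window be the word $1u1$, aligned with the block of $v$. Its surplus is $2$. The other two windows have length at most $\omega^*-L$, so they fit on the plateau and have surplus $0$.

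Now suppose that there is no orthogonal pair. A block contributes $2$ to the surplus of a window only if both of its symbols $3$ meet sunny units of that window and none of its symbols $1$ does. Two sunny units at distance $b-1$ are either the ends of one word $1u1$, or lie in one run $1^L$. The first case would give $\langle u,v\rangle=0$ and the second $v=0$. Both are excluded, so each block contributes at most $1$.

A separator crossed completely contributes at most $-2$, since any $b+1$ consecutive units of $w$ include a sunny one. All other units contribute at most $0$. A window meeting $k\ge1$ blocks crosses at least $k-1$ separators, and at least $k$ if it also meets the plateau. So every window has surplus at most $1$, and at most $0$ if it meets the plateau.

Total surplus at least $2$ would thus require two windows that miss the plateau. The plateau would then be used at most once and each block at most three times, so the gain would be at most

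$$2(\omega^*-L)+9bq\le2L+15bq<4L\le2W(\omega^*).$$

The total surplus would be negative, a contradiction. This proves the claim.

Since $\omega^*=O(bq)$, solving all the instances takes time $O\big(bq^{1-\kappa}(bq)^{1+\kappa-\varepsilon}\big)=O(q^{2-\varepsilon}\,\mathrm{poly}(d))$. ∎

**Remark 4.** For $\kappa=1$, this obstacle is due to the weather. Under constant weather, the best gains of single intervals of all integer lengths are one $(\max,+)$-convolution of prefix sums of $f$. Combining $m$ intervals takes $O(\log m)$ further convolutions. For polynomially bounded integer heights, each convolution takes truly subquadratic time in $\omega^*$ (Alman and Vassilevska Williams, 2026).

## 7. Conclusions

When a known, piecewise constant weather function scales the irradiance, the unimodal case of the MEC-Problem remains polynomial, while every other fixed profile becomes NP-hard. Two peaks with many steps are hard even with few movements. With integer edges the problem takes $O(nm\omega^*)$ time, and for $m=3$ this is optimal up to subpolynomial factors under the moderate-dimension OV hypothesis.

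Two questions remain open. First, Theorem 11 says nothing about the factor $m$, and we do not know whether it can be removed from Theorem 6. Second, Theorem 5 assumes that the shape of $f$ is the same all day. We do not know whether it extends to unimodal shapes whose peak moves with the weather.
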